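# Source estimation for the wave equation from point observations: a sharp limit to the white noise rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source of the wave equation in three space dimensions, with zero initial data, is to be estimated at a point from noisy values of the solution at prescribed locations. The source is $\beta$-Hölder near that point and $\gamma$-Hölder everywhere, with $\gamma\le\min(\beta,1)$. For $\gamma<1/2$ and any bounded noise level, including zero, we find the order of the minimax risk for the best design with a given minimal spacing. We also find it, up to a logarithmic factor, for the best of all $N$-point designs. At a fixed noise level, the white noise rate of Chow, Ibragimov and Khasminskii is attainable with the corresponding spacing if and only if $\gamma\ge(\beta+2)/(2\beta+5)$. For $\gamma=\beta$ the condition is $\beta\ge\sqrt2-1$.

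*Mathematics Subject Classification (2020):* 62G05, 62K05, 35R30, 35L05

## 1. Introduction

To recover a source from the field it generates, one has to differentiate measured data, and this is an ill-posed operation. If the measurement error is modelled as random, the instability can be expressed as a minimax rate of convergence. Chow, Ibragimov and Khasminskii [4] found such rates for linear equations $\mathscr Lu=\Theta$ whose solution is observed in Gaussian white noise of intensity $\varepsilon$. Related problems were studied in [6] and [8]. A notable conclusion of [4] is that neither the type of the equation nor the smoothness of its solutions affects the rate. The motivating example there is the wave equation

$$\Box u=\partial_t^2u-\Delta u=\Theta(t,x),\qquad x\in R^3. \tag{1.1}$$

If $\Theta$ is $\beta$-Hölder near a point, its value at that point can be estimated with the optimal rate

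$$\varepsilon^{\beta/(\beta+4)}, \tag{1.2}$$

just as for Poisson's equation in four variables.

We ask how far this result extends when $u$ is measured at finitely many points. A space-time grid of mesh $1/m$, with errors of size $\sigma$, corresponds to $\varepsilon=\sigma m^{-2}$. In ordinary regression the discrete and continuous experiments are asymptotically equivalent for sufficiently smooth functions [1], [14]. Even when equivalence fails, their pointwise rates over Hölder classes agree (see [16]). Among recent work involving hyperbolic equations, [7] treats the recovery of a source of product form from final-time measurements. Doumèche [5] obtains type-dependent minimax rates for estimating the solution itself, in $L_2$ and under a random design. We know of no earlier minimax result for the problem of [4] under a fixed design.

We show that the extension has a sharp limit, which is set by the roughness of the source *away* from the point of interest. Let the initial data be zero, and let $\Theta$ also be $\gamma$-Hölder everywhere, with $\gamma\le\beta$ and $\gamma<1/2$. Among designs with spacing at least $1/m$, the smallest minimax risk is of order

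$$(\sigma m^{-2})^{\beta/(\beta+4)}+m^{-4\beta\gamma/(\beta+2+3\gamma)},\qquad 0\le\sigma\le1 \tag{1.3}$$

(Theorems 4.1 and 4.2). For fixed $\sigma>0$, the rate (1.2) therefore survives exactly when $\gamma\ge(\beta+2)/(2\beta+5)$. Theorem 5.1 shows that the same threshold appears when the points may be placed anywhere. In particular, for $\gamma=\beta<1/2$, even $N$ exact and optimally placed values of $u$ determine $\Box u$ at a point only to within $N^{-\beta^2/2}$, up to a logarithmic factor. For Poisson's equation, nine exact values give any prescribed accuracy.

The cause is focusing. We let a thin spherical wave collapse on each observation point, and arrange that these waves cancel the trace of a local source at every observation point. The main difficulty is that each wave also passes through other observation points.

The loss of regularity through focusing is classical [9], [13]. So are lower bounds from functions vanishing at the nodes [11], and the choice of a lattice by averaging [15]. The fact that most projections keep two given points apart, of which Lemma 3.2 is a version, is used in the study of sliced Wasserstein distances [2], [12]; see also [10]. The covering in section five follows the idea of Cartan's lemma [3].

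Section two formulates the problem and section three collects the lemmas common to both lower bounds. Separated designs are treated in section four and arbitrary designs in section five. Section six contains some remarks.

## 2. Statement of problem

Write $z=(t,x)$, $D=(0,2)\times R^3$ and $z_0=(1,0)$. Let $B(z,r)$ be the closed ball in $R^4$, and let $O$ be the interior of $B(z_0,1/2)$. The solution of (1.1) with zero initial data is the retarded potential

$$u(z)=\mathcal E\Theta(z)=\int\Theta(\tau_y(z),y)\,\mu_z(dy), \tag{2.1}$$

where

$$\tau_y(z)=t-|x-y|,\qquad \mu_z(dy)=\frac{\mathbf 1\{|x-y|<t\}}{4\pi|x-y|}\,dy .$$

For $z\in D$ the mass of $\mu_z$ is at most 2.

For $\beta=k+b$ with $k$ an integer and $0<b\le1$, the $C^\beta$ norm controls the derivatives up to order $k$ and the $b$-Hölder constants of those of order $k$. Let $0<\gamma\le\min(\beta,1)$, and write $\|\cdot\|_\gamma$ for the norm of $C^\gamma(R^4)$. Our class of sources is

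$$\Sigma=\Sigma(\beta,\gamma,L)=\{\Theta:\ \Theta=0\text{ for }t\le0,\ \ \|\Theta\|_\gamma\le L,\ \ \|\Theta\|_{C^\beta(O)}\le L\}.$$

A *design* $Z$ is a finite nonrandom family of points $z_i=(t_i,x_i)\in D$, $i\ge1$. It is *$1/m$-separated* if $|z_i-z_j|\ge1/m$ for $i\ne j$. One observes

$$Y_i=u(z_i)+\sigma\xi_i,\qquad 0\le\sigma\le1,$$

with independent standard normal $\xi_i$. The minimax risk is

$$\mathcal R(Z)=\inf_T\sup_{\Theta\in\Sigma}\big(E|T-\Theta(z_0)|^2\big)^{1/2},$$

where $T$ ranges over all estimators. The problem is to determine how small $\mathcal R(Z)$ can be made.

Positive constants $c,C$ depend only on $\beta,\gamma,L$ and on auxiliary functions fixed once and for all. We put $\langle v\rangle=1+|v|$.

## 3. Preliminary results

We begin with the usual two-point bound.

**Lemma 3.1.** *If $\Theta\in\Sigma$ and $\sum_i|\mathcal E\Theta(z_i)|^2\le\sigma^2$, then $\mathcal R(Z)\ge|\Theta(z_0)|/3$.*

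*Proof.* The mean vectors under $\Theta$ and $-\Theta$ are at distance at most $2\sigma$. Under one of these two sources, any estimator therefore fails to have the correct sign with probability at least $P(\xi_1>1)>1/9$. □

Fix a smooth function $G$ supported in $B(0,1)$ with $\Box G(0)=1$, and put

$$U_h(z)=h^{\beta+2}G((z-z_0)/h),\qquad 0<h\le1/2.$$

Then $U_h=\mathcal E\Box U_h$ and $\Box U_h(z_0)=h^\beta$, and $\Box U_h$ is bounded in $C^\beta$ and in $C^\gamma$. Suppose that $f$ vanishes outside $0<t<1/2$. Lemma 3.1, applied to $c(\Box U_h-f)$, gives the implication

$$\mathcal Ef=U_h\text{ on }Z,\quad\|f\|_\gamma\le C\quad\Longrightarrow\quad\mathcal R(Z)\ge ch^\beta. \tag{3.1}$$

To construct such an $f$ we need two facts about intersections of light cones.

**Lemma 3.2.** *For distinct $z,z'\in D$ and $0<\rho\le6$,*

$$\mu_z\{y:|\tau_y(z)-\tau_y(z')|\le\rho\}\le C\rho/|z-z'|.$$

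*The left side vanishes if $|z-z'|>11$.*

*Proof.* Put $d=|x-x'|$, $r=|x-y|$ and $r'=|x'-y|$. For the points $y$ that contribute, $r<2$ and $r'\le8$. Hence $d\le10$, which proves the last assertion.

We may assume $\rho\le|z-z'|/4$. If the set is nonempty, then $|t-t'|\le d+\rho$, so that $d\ge3|z-z'|/8$. Let $\phi$ be the angle about the line through $x$ and $x'$. Then

$$\mu_z(dy)=\frac{r'}{4\pi d}\,dr\,dr'\,d\phi\quad\text{on}\quad |r'-r|\le d\le r+r',\ \ r<t. \tag{3.2}$$

For each $r$, the variable $r'$ is confined to an interval of length $2\rho$. □

Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$ and $\int\psi=0$. The quantity

$$e(z,z')=\big||x-x'|-|t-t'|\big|$$

measures the distance of $z'$ from the light cone of $z$.

**Lemma 3.3.** *Let $z,z'\in D$, $0<\ell\le1$ and $e=e(z,z')\ge2\ell$. Let $|\zeta|\le1$, and let $|\chi|\le1$ have Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$. Then*

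$$\Big|\int\zeta(\tau_y(z))\,\psi\Big(\frac{\tau_y(z)-\tau_y(z')}{\ell}\Big)\chi(y)\,\mu_z(dy)\Big|\le\frac{C\Lambda\ell^2}{|z-z'|^{3/2}e^{1/2}}.$$

*Proof.* Use (3.2) and put $v=t'-t$. The integrand vanishes unless $r'\in I=[r+v-\ell,r+v+\ell]$. As $|r'-r|\le d$, we may assume $d=|v|+e$. Then $|z-z'|/\sqrt2\le d\le10$, and $d-|r'-r|\ge e/2$ on $I$.

Put $w=2r+v-d$. If $w\le-2\ell$, the interval $I$ misses the range of $r'$. The values of $r$ with $|w|<2\ell$ contribute at most $C\ell^2/d$. If $w\ge2\ell$, then $I$ lies within the range of $r'$, and on $I$

$$\Big|\frac{\partial y}{\partial r'}\Big|=\frac{2rr'}{\sqrt{((r+r')^2-d^2)(d^2-(r-r')^2)}}\le\frac C{\sqrt{wde}}.$$

Thus $r'\chi(y)$ varies on $I$ by at most $C\ell(1+\Lambda(wde)^{-1/2})$. Since $\int\psi=0$, the integral in $r'$ is at most $C\ell^2d^{-1}(1+\Lambda(wde)^{-1/2})$. Now integrate in $r$ and $\phi$, and use $de\le100$. □

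We shall obtain $f$ by successive corrections, each acting earlier in time than the one before. Fix a smooth $\zeta\ge0$ supported in $[1/2,3/4]$, with $\int\zeta=1$ and $\int s\zeta(s)\,ds=5/8$. For $0<a\le1/2$ put $\zeta_a(t)=a^{-1}\zeta(t/a)$. Then

$$\mathcal E\zeta_a(z)=\int_0^t(t-s)\zeta_a(s)\,ds,$$

which equals $t-5a/8$ for $t\ge a$.

Call a function $\varphi$ on $Z$ *$a$-admissible* if it vanishes where $t<a$. For such a function put

$$\tilde\varphi(z)=\frac{\varphi(z)}{\max(t,a)-5a/8},\qquad\tilde\varphi_i=\tilde\varphi(z_i).$$

Then $\varphi=\tilde\varphi\,\mathcal E\zeta_a$ on $Z$. Hence, for $f=\zeta_aF$,

$$\mathcal Ef(z_j)-\varphi(z_j)=\int\zeta_a(\tau_y(z_j))\,[F(\tau_y(z_j),y)-\tilde\varphi_j]\,\mu_{z_j}(dy). \tag{3.3}$$

The residual $\varphi-\mathcal Ef$ is $a/2$-admissible, and $U_h$ is $1/2$-admissible.

## 4. Source estimation from separated designs

For the upper bound we discretize the kernel estimator of [4]. Let $g$ be smooth and supported in $B(0,1)$, with $\int g=1$ and with vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $g_h(z)=h^{-4}g((z-z_0)/h)$. For $\alpha\in[1/2,1]$ consider the grid

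$$\Gamma_\alpha=z_0+m^{-1}(\alpha^{-1}\mathbb Z\times\mathbb Z^3),$$

which is $1/m$-separated, and the estimator

$$\hat\Theta=\frac1{\alpha m^4}\sum_{z_i\in\Gamma_\alpha\cap B(z_0,h)}\Box g_h(z_i)\,Y_i. \tag{4.1}$$

**Theorem 4.1.** *Let $\gamma<1/2$, $h\le1/8$ and $mh^2\ge1$. There is a mesh ratio $\alpha\in[1/2,1]$, independent of $\Theta$, for which*

$$\sup_{\Theta\in\Sigma}\big(E|\hat\Theta-\Theta(z_0)|^2\big)^{1/2}\le C\big(h^\beta+\sigma m^{-2}h^{-4}+h^{-2}(m^4h^3)^{-\gamma}\big). \tag{4.2}$$

*Proof.* Put $M=mh\ge1/h$ and $p=2\beta+4$. The standard deviation of $\hat\Theta$ is at most $C\sigma m^{-2}h^{-4}$. Its mean is $\int g_h\Theta+h^{-2}\int u\,d\nu$, where

$$\nu=h^2\Box g_h\cdot\Big(\frac1{\alpha m^4}\sum_{z\in\Gamma_\alpha}\delta_z-dz\Big)$$

has total variation at most $C$. Since $\int g_h\Theta=\Theta(z_0)+O(h^\beta)$, it suffices to show that

$$\Big|\int u\,d\nu\Big|\le C\big(h^{\beta+2}+(h/M^4)^\gamma\big). \tag{4.3}$$

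For $n=(n_0,n')\in\mathbb Z^4$ put $n_\alpha=(\alpha n_0,n')$, and let $b=\Box g$. Poisson's summation formula gives

$$|\hat\nu(\omega)|\le\sum_{n\ne0}|\hat b(h\omega-2\pi Mn_\alpha)|\le C. \tag{4.4}$$

The same formula gives $\int Q\,d\nu=O(M^{-p})$ for polynomials $Q$ of bounded degree and coefficients.

Let $P$ be the Taylor polynomial of $\Theta$ at $z_0$, so that $|\Theta-P|\le C|z-z_0|^\beta$ in $O$. For $t>0$ the function $\mathcal EP$ is a polynomial, so it contributes $O(h^{\beta+2})$ to (4.3). The part of $\Theta-P$ with $t\ge1-h$ has potential $O(h^{\beta+2})$ on $B(z_0,h)$. What remains is

$$\int_0^{1-h}ds\int F_s\,dV_s,\qquad F_s=(\Theta-P)(s,\cdot),\qquad V_s=\int(t-s)\,\varsigma_{x,t-s}\,\nu(dt\,dx).$$

Here $\varsigma_{x,r}$ is the uniform distribution on the sphere of radius $r$ about $x$. The function $F_s$ is bounded in $C^\gamma$ on $|y|\le3$. The measure $V_s$ has bounded total variation and is supported where $\big||y|-(1-s)\big|\le2h$. Moreover

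$$|\hat V_s(\xi)|=\Big|\int\frac{\sin((t-s)|\xi|)}{|\xi|}e^{-ix\cdot\xi}\,d\nu\Big|\le|\xi|^{-1}\sum_\pm|\hat\nu(\pm|\xi|,\xi)|.$$

Let $k$ be a smooth even probability density on the unit ball of $R^3$, and let $k_r=r^{-3}k(\cdot/r)$ with $r\le h$. The support of $V_s*k_r$ has volume at most $Ch$. We use the Cauchy–Schwarz inequality, Plancherel's theorem and (4.4), and substitute $\eta=h\xi$. This gives

$$\|V_s*k_r\|_{L_1}^2\le C\sum_\pm\sum_{n\ne0}\int|\eta|^{-2}\langle r\eta/h\rangle^{-p}|\hat b(w)|\,d\eta,\qquad w=(\pm|\eta|,\eta)-2\pi Mn_\alpha.$$

Put $d_\alpha(n)=\big|\alpha|n_0|-|n'|\big|$. Then

$$M|n|\le C\langle\eta\rangle\langle w\rangle,\qquad\langle rmn\rangle\le C\langle r\eta/h\rangle\langle w\rangle,\qquad Md_\alpha(n)\le C|w|.$$

The function $\hat b$ decreases rapidly, and $\int|\eta|^{-2}\langle\eta\rangle^2\langle w\rangle^{-4}d\eta\le C$. Hence

$$\|V_s*k_r\|_{L_1}^2\le CS(r),\qquad S(r)=\sum_{n\ne0}(M|n|)^{-2}\langle rmn\rangle^{-p}\langle Md_\alpha(n)\rangle^{-2}.$$

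In particular $S(h)\le CM^{-p}\le Ch^{2\beta+4}$.

Let $r_j=2^{-j}h$ and choose $J$ with $2^J\asymp M^4$. The difference of consecutive functions $F_s*k_{r_j}*k_{r_j}$ is

$$[F_s*(k_{r_{j+1}}-k_{r_j})]*(k_{r_{j+1}}+k_{r_j}),$$

and the expression in square brackets is $O(r_j^\gamma)$. Summing these differences, we obtain

$$\Big|\int F_s\,dV_s\Big|\le C\Big(h^{\beta+2}+\sum_{j=0}^Jr_j^\gamma S(r_j)^{1/2}+r_J^\gamma\Big). \tag{4.5}$$

It remains to choose $\alpha$. We have

$$\int_{1/2}^1\langle Md_\alpha(n)\rangle^{-2}d\alpha\le\frac C{M|n|}.$$

For $|n'|\le2|n_0|$ this follows by a change of variable, and otherwise from $d_\alpha(n)\ge|n'|/2$. Therefore

$$\int_{1/2}^1S(r_j)\,d\alpha\le CM^{-3}\sum_{n\ne0}|n|^{-3}\langle r_jmn\rangle^{-2}\le\frac C{M^3r_jm}=C\frac{2^j}{M^4}.$$

As $\gamma<1/2$, the average over $\alpha$ of the sum in (4.5) is at most $C(h/M^4)^\gamma$. That sum depends on neither $s$ nor $\Theta$, so (4.3) holds for some $\alpha$. □

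We next show that the last term of (4.2) cannot be removed by any estimator or any separated design.

Let $Z$ be $1/m$-separated, and let $h=2^{-P}\le1/2$, with $P$ an integer, satisfy $m^2h^3\ge1$. Put $R_p=2^ph$ for $0\le p\le P$. Divide the design into shells as follows:

- $Z_0$ consists of the points with $|z-z_0|\le h$;
- for $0<p<P$, $Z_p$ consists of those with $R_{p-1}<|z-z_0|\le R_p$;
- $Z_P$ consists of the rest.

Assuming $\gamma<1/2$, fix $\lambda\in(3\gamma,3/2)$ and put

$$\|\varphi\|_*=\max_p\max_{Z_p}2^{\lambda p}|\varphi|.$$

**Lemma 4.1.** *Let $\varphi$ be $a$-admissible and $0<\delta\le1$. There is $f=\zeta_aF$ such that*

$$\|f\|_\gamma\le Ca^{-3}(m^4h^3/\delta)^\gamma\|\varphi\|_*,\qquad\|\varphi-\mathcal Ef\|_*\le Ca^{-3}\delta\|\varphi\|_*.$$

*Proof.* Let $\|\varphi\|_*=1$, so that $|\tilde\varphi|\le Ca^{-1}2^{-\lambda p}$ on $Z_p$. Put

$$\ell_p=\frac{\delta}{m^4R_p^3}\le\frac1m,\qquad\omega(v)=\min(1,(v-2)_+).$$

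For $z_i\in Z_p$ let

$$\chi_i(y)=\min\Big\{\omega\Big(\frac{12|y-x_i|}a\Big),\ \min_{z_j\in Z_p,\,j\ne i}\omega\Big(\frac{|\tau_y(z_i)-\tau_y(z_j)|}{\ell_p}\Big)\Big\}.$$

This function vanishes for $|y-x_i|\le a/6$. Elsewhere the gradient in $y$ of $\tau_y(z_i)-\tau_y(z_j)$ is at most $\min(2,12|x_i-x_j|/a)$. So $\chi_i$ has Lipschitz constant at most $\Lambda_p=CR_p/(a\ell_p)$. Define

$$F=\sum_pF_p,\qquad F_p(s,y)=\sum_{z_i\in Z_p}\tilde\varphi_i\,\chi_i(y)\,\psi\Big(\frac{s-\tau_y(z_i)}{\ell_p}\Big).$$

At each point at most one term of $F_p$ is nonzero. Hence $\zeta_aF_p$ is bounded by $Ca^{-2}2^{-\lambda p}$ and has Lipschitz constant at most $Ca^{-3}2^{-\lambda p}/\ell_p$. Its $C^\gamma$ norm is then at most $Ca^{-3}2^{-\lambda p}\ell_p^{-\gamma}$. Since $\lambda>3\gamma$, summation over $p$ gives the first inequality.

Now let $z_j\in Z_q$ and use (3.3). By separation, for every $p$,

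$$\ell_p\sum_{z_i\in Z_p,\ 0<|z_i-z_j|\le11}|z_i-z_j|^{-1}\le C\ell_pm^4R_p^3=C\delta. \tag{4.6}$$

The term $i=j$ leaves $\tilde\varphi_j(\chi_j-1)$ in the bracket of (3.3). If $\tilde\varphi_j\ne0$ and $\zeta_a(\tau_y(z_j))\ne0$, then $|y-x_j|\ge a/4$. In that case $\chi_j(y)\ne1$ only if $|\tau_y(z_j)-\tau_y(z_i)|\le3\ell_q$ for some other $z_i\in Z_q$. By Lemma 3.2 and (4.6), this term and all the other terms with $p\ge q-2$ contribute at most

$$Ca^{-2}\delta\sum_{p\ge q-2}2^{-\lambda p}\le Ca^{-2}\delta\,2^{-\lambda q}.$$

For $p\le q-3$ we use the oscillation of $\psi$. Here $|z_i-z_j|\ge R_q/4$ for $z_i\in Z_p$. Put $e_i=e(z_j,z_i)$. Comparing volumes of the disjoint balls of radius $1/(3m)$ about the $z_i$, we find

$$\#\{z_i\in Z_p:e_i\le\rho\}\le Cm^4R_p^3\min(\rho,R_p),\qquad\rho\ge1/m.$$

Thus at most $Cm^3R_p^3$ points have $e_i<2/m$. The sum of $e_i^{-1/2}$ over the other points is at most $Cm^4R_p^{7/2}$. Apply Lemma 3.2 to the first group and Lemma 3.3 to the second. The contribution of $F_p$ is at most

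$$Ca^{-3}2^{-\lambda p}\frac{\ell_p}{R_q}\Big(m^3R_p^3+\frac{m^4R_p^{9/2}}{R_q^{1/2}}\Big)=Ca^{-3}2^{-\lambda p}\delta\frac{R_p}{R_q}\Big(\frac1{mR_p}+\Big(\frac{R_p}{R_q}\Big)^{1/2}\Big).$$

Since $m^2R_p^3\ge1\ge R_q$, the first term in the last parentheses does not exceed the second. The contribution is therefore at most

$$Ca^{-3}\delta\,2^{-\lambda q}\,2^{-(3/2-\lambda)(q-p)}.$$

As $\lambda<3/2$, summation over $p$ completes the proof. □

**Theorem 4.2.** *Let $\gamma<1/2$, $0\le\sigma\le1$ and $m\ge C$. Every $1/m$-separated design satisfies*

$$\mathcal R(Z)\ge c\Big((\sigma m^{-2})^{\beta/(\beta+4)}+m^{-4\beta\gamma/(\beta+2+3\gamma)}\Big). \tag{4.7}$$

*With suitable $h$ and $\alpha$, the estimator* (4.1) *attains this bound up to a constant factor.*

*Proof.* Put

$$h_1=(\sigma m^{-2})^{1/(\beta+4)},\qquad h_2=m^{-4\gamma/(\beta+2+3\gamma)}.$$

From $\gamma\le\beta$ and $\gamma<1/2$ we get $h_2\ge m^{-1/2}$. The last assertion follows from Theorem 4.1 with $h=\max(h_1,h_2)$.

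For the lower bound take $h=2^{-P}\in[h_2,2h_2)$ and $\varphi_1=U_h$. For $k=1,2,\dots$ apply Lemma 4.1 to $\varphi_k$ with $a=2^{-k}$ and $\delta=c_0a^3$. Call the resulting source $f_k$, and put $\varphi_{k+1}=\varphi_k-\mathcal Ef_k$. If $c_0$ is small, then $\|\varphi_{k+1}\|_*\le2^{-6}\|\varphi_k\|_*$. Therefore

$$\sum_k\|f_k\|_\gamma\le C\sum_k2^{5k}2^{-6k}(m^4h^3)^\gamma h^{\beta+2}\le C.$$

The sum $f=\sum f_k$ satisfies $\mathcal Ef=U_h$ on $Z$, and (3.1) gives $\mathcal R(Z)\ge ch_2^\beta$.

If $h_1\le h_2$, this proves (4.7). Otherwise $h_1\ge1/m$, so that

$$\sum_iU_{h_1}(z_i)^2\le C(mh_1)^4h_1^{2\beta+4}=C\sigma^2.$$

Lemma 3.1 applied to $c\Box U_{h_1}$ then gives $\mathcal R(Z)\ge ch_1^\beta$. □

**Corollary 4.1.** *Fix $\sigma\in(0,1]$, $\beta>0$ and any $\gamma\in(0,\min(\beta,1)]$. Put $\varepsilon=\sigma m^{-2}$. As $m\to\infty$, the rate* (1.2) *is attainable by $1/m$-separated designs if and only if*

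$$\gamma\ge\gamma_*=\frac{\beta+2}{2\beta+5}.$$

*For $\gamma=\beta$ this means $\beta\ge\sqrt2-1$.*

*Proof.* For $\gamma<1/2$, compare the two exponents in (4.7). For $\gamma\ge1/2$, note that $\gamma_*<1/2$ and $\Sigma(\beta,\gamma,L)\subset\Sigma(\beta,\gamma_*,3L)$. □

The following examples show the roles of the type of the equation, the fixed design and the mesh ratio.

*Example 4.1.* Replace $\Box$ by the Laplacian of $R^4$. Assume only that $|u|\le L$ in $O$ and $\|\Theta\|_{C^\beta(O)}\le L$, with $\beta$ not an integer. By the interior Schauder estimate, $u$ is bounded in $C^{\beta+2}$ near $z_0$. Taylor's formula then gives $\int u\,d\nu=O(h^{\beta+2})$ in place of (4.3). For fixed $\sigma>0$, the rate (1.2) is thus attained on every grid $\Gamma_\alpha$. For $\sigma=0$, the nine-point difference quotient with a small enough step has any prescribed accuracy.

*Example 4.2.* Return to the wave equation, and draw $N=m^4$ points independently and uniformly from the unit cube centred at $z_0$. The estimator $N^{-1}\sum\Box g_h(z_i)Y_i$ has mean $\int g_h\Theta$. Its variance is at most $CN^{-1}h^{-8}$, because $|u|\le2L$. For fixed $\sigma>0$ it attains (1.2) for every $\gamma$, when the expectation includes the design.

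*Example 4.3.* The ratio $\alpha$ in Theorem 4.1 cannot be arbitrary. Let $Z\subset\Gamma_1$ and $\beta>2\gamma$. Put

$$v=t-1-x^1,\qquad w=t-1+x^1,\qquad h=m^{-(1+\gamma)/(\beta+2)},$$

so that $mh^2$ is a positive power of $m$. Take a smooth, compactly supported $G_0$ on $R^3$ with $(\partial_2^2+\partial_3^2)G_0(0)\ne0$. Define

$$b_0=G_0(v/h,x^2/h,x^3/h),\qquad b_{j+1}=-\frac1{8\pi im}\int_0^w\Box b_j\,dw,\qquad b=\sum_{j\le J}b_j.$$

For $0\le t\le3$, the derivatives of order $k$ of $b_j$ are $O(h^{-k}(mh^2)^{-j})$. Also $\Box(e^{2\pi imv}b)=e^{2\pi imv}\Box b_J$, which tends to zero in $C^\beta$ if $J$ is large.

Let $\eta\in C_0^\infty(0,3)$ equal 1 on $[1/2,3/2]$. The function

$$u=h^{\beta+2}\eta(t)\operatorname{Re}[(1-e^{2\pi imv})b]$$

vanishes on $\Gamma_1$. The terms of $\Box u$ containing derivatives of $\eta$ vanish in $O$ and have $C^\gamma$ norm $O(h^{\beta+2}m^{1+\gamma})=O(1)$. The other terms are bounded in $C^\beta$, and $|\Box u(z_0)|\asymp h^\beta$. Lemma 3.1 gives

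$$\mathcal R(Z)\ge cm^{-\beta(1+\gamma)/(\beta+2)}.$$

For $1/3<\gamma<1/2$ and large $\beta$, this exceeds (1.3) by a power of $m$.

## 5. Estimation with arbitrary designs

We now allow any $N$ points of $D$, with repetitions. They may be concentrated near $z_0$, and they may form clusters on many scales, as difference stencils do. The waves of Lemma 4.1 could then be too thin to have sources bounded in $C^\gamma$. Instead we aim one wave at each cluster and give precedence to the large clusters.

**Theorem 5.1.** *Let $\gamma<1/2$, $0\le\sigma\le1$ and $N\ge C$. Put $\kappa=\beta\gamma/(\beta+2-\gamma)$. Then*

$$c\Big(\Big(\frac{\sigma^2}N\Big)^{\frac\beta{2\beta+4}}+(N\log^2N)^{-\kappa}\Big)\le\inf_Z\mathcal R(Z)\le C\Big(\Big(\frac{\sigma^2}N\Big)^{\frac\beta{2\beta+4}}+N^{-\kappa}\Big),$$

*where the infimum is over all designs of at most $N$ points.*

For the construction, regard $Z$ as a set and let $n(z,s)$ be the number of its points in $B(z,s)$. For $z\in Z$ and $\ell>0$ define

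$$\rho_\ell(z)=\max\{s:\ell\,n(z,s)\ge s\}.$$

The maximum exists because $n(z,\cdot)$ is bounded, nondecreasing and right continuous. Directly from the definition,

$$\ell\le\rho_\ell(z)=\ell\,n(z,\rho_\ell(z))\le N\ell,\qquad\ell\,n(z,s)\le s\ \text{ for }s\ge\rho_\ell(z). \tag{5.1}$$

For $\delta\le1$ we have $\rho_{\delta\ell}\le\rho_\ell$, and the equality in (5.1) improves this to

$$\rho_{\delta\ell}\le\delta\rho_\ell. \tag{5.2}$$

Let $[\varphi]_\ell$ be the least $A$ such that

$$|\varphi(z)|\le A,\qquad|\varphi(z)-\varphi(z')|\le A|z-z'|/\rho_\ell(z)\qquad(z,z'\in Z).$$

**Lemma 5.1.** *Let $\varphi$ be $a$-admissible, $N\ell\le1$ and $0<\delta<1/2$. There is $f=\zeta_aF$ such that*

$$\|f\|_\gamma\le Ca^{-4}(\delta\ell)^{-\gamma}[\varphi]_\ell,\qquad[\varphi-\mathcal Ef]_{\delta\ell}\le Ca^{-4}\delta\log N\,[\varphi]_\ell.$$

*Proof.* Treating the positive and negative parts separately, we may assume $\varphi\ge0$. Put $A=[\tilde\varphi]_\ell$. Since $\rho_\ell\le1$, we have $A\le Ca^{-2}[\varphi]_\ell$. Write $r_j=\rho_\ell(z_j)$ and $\rho_j=\rho_{\delta\ell}(z_j)$.

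Go through the balls $B(z_j,\rho_j)$ in order of decreasing radius, keeping each one that misses those already kept. Let $S$ index the balls kept. For every $j$ there is then $k\in S$ with

$$\rho_k\ge\rho_j,\qquad|z_k-z_j|\le2\rho_k. \tag{5.3}$$

We first show that, for every $j$,

$$\sum_{k\in S}\frac{\rho_k}{r_j+|z_k-z_j|}\le C\delta\log N. \tag{5.4}$$

Let $s\ge r_j$ and $|z_k-z_j|\le s$. If $\rho_k>s$, then (5.1) gives $\rho_k\le\delta\ell\,n(z_j,2\rho_k)\le2\delta\rho_k$, which is impossible. So the disjoint balls with such indices $k\in S$ lie in $B(z_j,2s)$. By (5.1), their radii sum to at most

$$\delta\ell\,n(z_j,2s)\le\delta\min(2s,N\ell).$$

Taking $s=2^pr_j$ for $p\ge0$, and using $r_j\ge\ell$, we obtain (5.4).

Now define the source. For $k\in S$ and $v\ge0$ put

$$H_k(s,y)=(6\rho_k-|s-\tau_y(z_k)|)_+,\qquad H=\max_kH_k,\qquad H^v=\max_{k:\,\tilde\varphi_k>v}H_k,$$

an empty maximum being zero. All these functions are $\sqrt2$-Lipschitz. Let

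$$F=\int_0^\infty\frac{H^v}{\max(H,\delta\ell)}\,dv.$$

Then $0\le F\le A$, and $F$ has Lipschitz constant at most $CA/(\delta\ell)$. This gives the bound on $\|f\|_\gamma$.

To estimate the residual, fix $j$ and a point $w\in D\cap B(z_j,\rho_j)$. By (5.3), for every $y$,

$$H(\tau_y(w),y)\ge(6-3\sqrt2)\rho_j>\rho_j\ge\delta\ell.$$

Put

$$\Omega(y)=\max\{|\tilde\varphi_k-\tilde\varphi_j|:\ k\in S,\ |\tau_y(w)-\tau_y(z_k)|\le6\rho_k\}.$$

In a neighbourhood of $(\tau_y(w),y)$, the integrand defining $F$ equals 1 for $v<\tilde\varphi_j-\Omega(y)$ and 0 for $v\ge\tilde\varphi_j+\Omega(y)$. At that point, therefore,

$$|F-\tilde\varphi_j|\le\Omega(y),\qquad\operatorname{lip}F\le C\Omega(y)/\rho_j, \tag{5.5}$$

where $\operatorname{lip}$ denotes the pointwise Lipschitz constant.

By (5.2), the indices with $|z_k-z_j|\le2\rho_j$ contribute at most $2A\delta$ to $\Omega$. For the others we have $|z_k-w|\ge|z_k-z_j|/2$ and

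$$|\tilde\varphi_k-\tilde\varphi_j|\le\frac{3A|z_k-z_j|}{r_j+|z_k-z_j|}.$$

Lemma 3.2 and (5.4) now yield

$$\int\Omega\,d\mu_w\le CA\delta\log N. \tag{5.6}$$

Put $Q=\zeta_a(F-\tilde\varphi_j)$. By (5.5) and (5.6), for all the points $w$ considered,

$$|\mathcal EQ(w)|+\rho_j\,\mathcal E(\operatorname{lip}Q)(w)\le Ca^{-2}A\delta\log N=:A'.$$

By (3.3), the residual at $z_j$ is thus at most $A'$ in absolute value.

Let $z'\in Z\cap B(z_j,\rho_j)$. The operator $\mathcal E$ is convolution with a positive measure, so integration along the segment from $z_j$ to $z'$ gives

$$|\mathcal EQ(z')-\mathcal EQ(z_j)|\le A'|z'-z_j|/\rho_j.$$

Further,

$$\mathcal Ef(z')-\varphi(z')=\mathcal EQ(z')+(\tilde\varphi_j-\tilde\varphi(z'))\,\mathcal E\zeta_a(z'),$$

and by (5.2) the last term is at most $2A\delta|z'-z_j|/\rho_j$ in absolute value. This proves the required bound on the increments of the residual when $|z'-z_j|\le\rho_j$. For larger distances it follows from the uniform bound. □

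*Proof of Theorem 5.1.* Let $h=(N\log^2N)^{-\kappa/\beta}$, $\ell_1=h/N$ and $\varphi_1=U_h$. Since $\rho_{\ell_1}\le h$, we have $[\varphi_1]_{\ell_1}\le Ch^{\beta+2}$. For $k=1,2,\dots$ apply Lemma 5.1 to $\varphi_k$ with

$$a=2^{-k},\qquad\ell=\ell_k,\qquad\delta=\delta_k=(C_02^{4k}\log N)^{-2}.$$

Call the resulting source $f_k$, and put $\varphi_{k+1}=\varphi_k-\mathcal Ef_k$ and $\ell_{k+1}=\delta_k\ell_k$. If $C_0$ is large, the numbers $b_k=\ell_k^{-\gamma}[\varphi_k]_{\ell_k}$ satisfy

$$b_{k+1}\le(C/C_0)\,\delta_k^{1/2-\gamma}b_k\le2^{-9}b_k.$$

Consequently $\varphi_k\to0$, and

$$\sum_k\|f_k\|_\gamma\le C(\log N)^{2\gamma}\sum_k2^{8k}b_k\le Ch^{\beta+2-\gamma}(N\log^2N)^\gamma=C.$$

By (3.1), $\mathcal R(Z)\ge c(N\log^2N)^{-\kappa}$. For $\sigma>0$ the other term of the lower bound follows from Lemma 3.1, because $\sum_iU_h(z_i)^2\le CNh^{2\beta+4}$ for every $h\le1/2$.

For the upper bound take

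$$h=\max\big\{(\sigma^2/N)^{1/(2\beta+4)},\,N^{-\kappa/\beta}\big\},\qquad m=cN^{1/4}/h.$$

For small $c$ the estimator (4.1) uses at most $N$ points. Since $\kappa/\beta\le\gamma/2<1/4$, we have $mh^2\ge1$ for large $N$. The right side of (4.2) is at most

$$C\big(h^\beta+\sigma N^{-1/2}h^{-2}+h^{\gamma-2}N^{-\gamma}\big)\le Ch^\beta.\qquad\square$$

*Remark 5.1.* For fixed $\sigma>0$, the rate $N^{-\beta/(2\beta+4)}$ allowed by the noise is attainable exactly when $\gamma\ge\gamma_*$. This follows as in Corollary 4.1. Concentrating the design improves the rate but leaves the threshold unchanged.

*Remark 5.2.* For $\sigma=0$ the lower bound also holds when each point is chosen as a deterministic function of the earlier observations. It suffices to apply the construction to the points chosen when all observations are zero.

## 6. Concluding remarks

In white noise, integration by parts moves the operator onto the kernel without error. This is why the solution drops out of the analysis in [4]. With point observations a quadrature error remains, and for the wave equation it depends on the source along the whole backward light cone. Below the threshold $\gamma_*$, no choice of estimator or of fixed points removes its effect on the rate. At and above the threshold, and at a fixed noise level, the kernel estimator of [4] keeps its rate on a suitable rectangular grid.

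Several questions remain open. We do not know whether the logarithm in Theorem 5.1 is necessary. For $\gamma\ge1/2$ we have determined the rate at a fixed noise level, but not for exact data. Other space dimensions, variable coefficients and the anisotropic classes of [4] have not been treated.
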